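\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}
\title{Sparse regression for survival times at every signal strength,\\ with or without proportional hazards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study censored survival times which follow a linear model after an unknown increasing transformation. The error distribution and the noise level $\sigma\ge0$ are unknown as well. Cox's model with regression parameter $\beta_0$ is the special case of extreme value errors and $\sigma=1/\|\beta_0\|_2$. Suppose that $S$ of $p$ covariates are active and that $n\gtrsim S\log p$. We estimate the direction of the regression parameter, in nearly linear time, with an error of order
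\[
\sigma\sqrt{\frac{S\log p}{n}}+\frac{\sqrt{\sigma S\log p}}{n}+\frac{S\log p}{n^2}.
\]
The covariates need not be Gaussian, and censoring may depend on them. We prove that this rate is optimal at every noise level, even if Cox's model is known to hold. We also find the order of the smallest coefficient at which almost all variables can be selected correctly.
\end{abstract}

\section{Introduction}

In the regression model of Cox (1972), covariates act multiplicatively on an unspecified baseline hazard. The large sample theory of the partial likelihood for finitely many covariates goes back to Andersen and Gill (1982).

For a sparse parameter of dimension $p\gg n$, penalized partial likelihood was analysed by Bradic et al.\ (2011) and Huang et al.\ (2013), and the Dantzig selector by Antoniadis et al.\ (2010). Fujimori (2017), the starting point of the present work, thresholds the Dantzig selector in order to select variables and then refits the model. He assumes that the number $S$ of active covariates is fixed, and that both their coefficients and a compatibility factor are bounded away from zero. Later work on inference includes Fang et al.\ (2017), Yu et al.\ (2021) and Nishiyama (2026).

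The restriction to fixed $S$ cannot be lifted within Fujimori's assumptions. For time-independent covariates, the two lower bounds force $S$ to be bounded (Proposition \ref{compat}). The reason is that many sizeable coefficients make $\|\beta_0\|_2$ large, and the information matrix then degenerates along $\beta_0$. So the compatibility condition excludes strong signals. To see what a strong signal means, divide by $\|\beta_0\|_2$ and write Cox's model as
\begin{equation}\label{model}
T=\varphi(\theta_0^TZ+\sigma\varepsilon),\qquad \|\theta_0\|_2=1,
\end{equation}
where $\varphi$ is unknown and increasing, and $\sigma=1/\|\beta_0\|_2$. A strong signal is a small noise level. The active set and the ordering of individuals by risk depend only on $\theta_0$, while the proportional hazards assumption only specifies the law of $\varepsilon$. It is natural to ask how accurately $\theta_0$ can be estimated at each noise level, and whether the law of $\varepsilon$ has to be known.

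For fixed $p$ and $\sigma$, rank correlation estimators are $\sqrt n$-consistent without this knowledge (Han (1987), Sherman (1993), Khan and Tamer (2007)). Growing dimensions were treated by Han et al.\ (2017) and Fan et al.\ (2020). These methods optimize nonconcave criteria. Among tractable methods, that of Plan and Vershynin (2016) uses Gaussian covariates, and its error bound does not vanish with $\sigma$ when $\varphi$ is nonlinear. That of Dai et al.\ (2022) allows general designs and has a rate of about $n^{-1/3}$. Rates at all noise levels are known for binary regression with Gaussian covariates (Hsu and Mazumdar (2024), Matsumoto and Mazumdar (2025)). Applied to $n/2$ comparisons of individuals, they give $\sqrt{\sigma S/n}+S/n$ for $\sigma\le 1$, up to logarithms. We know of no earlier result giving the minimax rate in (\ref{model}) as a function of $\sigma$.

We show that this rate is $\rho(S\log p)$, where
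\begin{equation}\label{rate}
\rho(d):=\sigma\sqrt{\frac dn}+\frac{\sqrt{\sigma d}}{n}+\frac{d}{n^2}.
\end{equation}
The first term is the rate of sparse linear regression. It dominates for $\sigma\ge1/n$, so in this range nothing is lost in the rate by not knowing $\varphi$. The second term dominates for $d/n^2\le\sigma\le 1/n$, and the third for smaller $\sigma$. The rate is attained in $O(np\log n)$ operations by a single estimator, which does not use $\varphi$, $\sigma$, or the laws of the error, the covariates and the censoring time. The lower bound holds within Cox's model. Hence the proportional hazards assumption does not improve the rate at any signal strength.

The estimator repeatedly pairs individuals whose current risk scores are almost tied, and moves towards the one who lived longer. Several of its ingredients are known. Censored times are compared as in Gehan (1965) and Khan and Tamer (2007). Differencing between neighbours to remove an unknown function appears in Yatchew (1997). Shrinking bands are used in active learning by Balcan et al.\ (2007) and Zhang (2018), and active learning was applied to regression with comparisons by Xu et al.\ (2020). Normalized steps of geometrically decreasing length were studied by Goffin (1977), and thresholding to an enlarged sparsity by Jain et al.\ (2014). The main steps here are an exchange argument, which shows that the update points towards $\theta_0$ whatever the nuisance parameters are, and a schedule of bandwidths which suits all $\sigma$ at once. Our results concern continuous, time-independent covariates. We do not estimate $\varphi$ or derive limit distributions, and the constants are not optimized.

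Section 2 describes the model and the conditions. Section 3 defines the estimator and establishes its rate and its selection properties. The lower bounds are proved in Section 4.

We write $v^j$ for the components of $v\in\mathbb R^p$, $\|v\|$ for its Euclidean norm and $e_j$ for the coordinate vectors. A vector is $k$-sparse if it has at most $k$ nonzero components. The vector $v_J$ agrees with $v$ on the index set $J$ and vanishes elsewhere, and $H_k(v)$ keeps $k$ components of largest modulus and sets the rest to zero. Ties are broken by a fixed rule. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors which depend only on the constant $K$ of Assumption \ref{reg}.

\section{Preliminaries}

\subsection{Model setup}

Let $(Z_i,C_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $(Z,C,\varepsilon)$. Here $Z\in\mathbb R^p$ is the covariate vector, $C\in(0,\infty]$ is the censoring time, and the error $\varepsilon$ is independent of $(Z,C)$. The survival times are
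\[
T_i=\varphi(V_i),\qquad V_i:=\theta_0^TZ_i+\sigma\varepsilon_i,
\]
where $\varphi:\mathbb R\to(0,\infty)$ is strictly increasing, not necessarily continuous, and $\sigma\in[0,\infty)$. The unit vector $\theta_0$ has support $T_0$, and $S:=|T_0|$. The data are $(X_i,D_i,Z_i)$ with $X_i:=T_i\wedge C_i$ and $D_i:=1_{\{T_i\le C_i\}}$.

In Cox's model with a continuous cumulative baseline hazard $\Lambda_0$ increasing to infinity, the variable $G:=\log\Lambda_0(T)+\beta_0^TZ$ is independent of $Z$ and has density $\exp(x-e^x)$. For $\beta_0\ne0$ we thus have
\begin{equation}\label{cox}
\theta_0=-\beta_0/\|\beta_0\|,\quad \sigma=1/\|\beta_0\|,\quad \varepsilon=G,\quad \varphi(v)=\Lambda_0^{-1}(e^{v/\sigma}).
\end{equation}
The proportional odds model, the accelerated failure time model and Cox's model with an independent frailty are other special cases.

\subsection{Regularity conditions and the compatibility factor}

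Let $k\ge S$ be the sparsity level used by the estimator.

\begin{assumption}\label{reg}
There are a constant $K\ge1$ and a probability measure $\nu$ on $(0,\infty]$ with the following properties.
\begin{description}
\item[$(i)$] The error has a density bounded by $K$, and $P(D=1,\ |\varepsilon|\le K)\ge1/K$.
\item[$(ii)$] For all orthonormal $3k$-sparse vectors $w,v_1,v_2$, the triple consisting of $w^TZ$, $(v_1^TZ,v_2^TZ)$ and $C$ has a density $f(x,y,c)$ with respect to $dx\,dy\,\nu(dc)$, and
\[
f(x,y,c)\le K\exp\{-(|x|+\|y\|)/K\}.
\]
\item[$(iii)$] For each such density and every $a\in\mathbb R$,
\[
\int|f(x+a,y,c)-f(x,y,c)|\,dx\,dy\,\nu(dc)\le K|a|.
\]
\end{description}
\end{assumption}

No moment or symmetry condition is placed on $\varepsilon$. Conditions $(ii)$ and $(iii)$ hold when $C$ is independent of $Z$, and $Z$ is centred and log-concave with covariance eigenvalues bounded away from zero and infinity. Indeed, log-concave densities in a fixed dimension have an exponential envelope (Fresen (2013)). They are also unimodal along lines, so that $\int|f(x+a,y)-f(x,y)|dx\le2|a|\sup_xf(x,y)$. The same argument covers covariate-dependent censoring when $(Z,\log C)$ is jointly of this kind. The two conditions are preserved under mixtures, and under truncation of $C$ at the end of the study.

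The next observation explains why we impose no compatibility condition. In Cox's model, put $s^{(l)}(t):=E[1_{\{X\ge t\}}Z^{\otimes l}e^{\beta_0^TZ}]$. The information matrix and its compatibility factor are
\[
I:=\int_0^1\Big\{s^{(2)}-\frac{(s^{(1)})^{\otimes2}}{s^{(0)}}\Big\}d\Lambda_0,\qquad
\kappa^2:=\inf_{h\ne0,\ \|h_{T_0^c}\|_1\le\|h_{T_0}\|_1}\frac{S\,h^TIh}{\|h_{T_0}\|_1^2}.
\]

\begin{prop}\label{compat}
In Cox's model with bounded time-independent covariates, $\beta_0^TI\beta_0\le\pi^2/6$. Consequently $S\kappa^2\min_{j\in T_0}|\beta_0^j|^2\le\pi^2/6$.
\end{prop}

\begin{proof}
A variance is at most the second moment about any point. Therefore
\begin{align*}
\beta_0^TI\beta_0&\le\int_0^1E\big[1_{\{X\ge t\}}e^{\beta_0^TZ}\{\beta_0^TZ+\log\Lambda_0(t)-EG\}^2\big]d\Lambda_0(t)\\
&=E\big[D1_{\{X\le1\}}(G-EG)^2\big]\le\operatorname{Var}G=\pi^2/6.
\end{align*}
For the second claim take $h=\beta_0$ in the definition of $\kappa$.
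\end{proof}

\section{The estimator for the regression parameter}

\subsection{The matched-pair estimator}

The tuning parameters are the integer $k$ and a number $\eta$. Put $d:=k\log p$. In all of this section we suppose that
\begin{equation}\label{tuning}
0<\eta\le1/4,\qquad k\ge17S/\eta^4,\qquad p\ge n\ge d/\eta^2.
\end{equation}
Two individuals are compared through
\[
s_{ij}:=D_j1_{\{X_j<X_i\}}-D_i1_{\{X_i<X_j\}}.
\]
Given a unit vector $w$ and a width $b>0$, place individual $i$ in the cell $I_l:=[lb,(l+1)b)$, $l\in\mathbb Z$, which contains $w^TZ_i$. From each cell with at least two individuals take the two with the smallest indices. Let $\mathcal P(w,b)$ be the resulting set of disjoint pairs, and define the score
\[
\Psi(w,b):=\frac1{n^2b}\sum_{(i,j)\in\mathcal P(w,b)}s_{ij}(Z_i-Z_j).
\]
The radii and widths are
\[
r_m:=\sqrt2\,(1-\eta^2/2)^m,\qquad b_m:=\min\Big\{\frac1n,\ \frac{\eta^2n^2r_m^2}{d}\Big\},
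\]
and $M$ is the first index with $r_M<d/n^2$. Start from $w_0=e_{j_0}$, where $j_0$ is drawn uniformly from $\{1,\dots,p\}$. For $m=0,\dots,M-1$, proceed as follows.
\begin{enumerate}
\item Compute $\Psi=\Psi(w_m,b_m)$ and $\Psi^\perp:=\Psi-(w_m^T\Psi)w_m$.
\item Put $J:=\supp w_m\cup\supp H_k(\Psi^\perp)$ and $g_m:=\Psi^\perp_J/\|\Psi^\perp_J\|$, with $g_m:=0$ if $\Psi^\perp=0$.
\item Put $x_m:=w_m+\eta r_mg_m$ and $y_m:=H_k(x_m)/\|H_k(x_m)\|$.
\item Round the components of $n^3y_m$ to the nearest integers, and normalize the result to a unit vector $w_{m+1}$.
\end{enumerate}
The estimator is $\hat\theta_n:=w_M$. An iteration takes $O(np)$ arithmetic operations, and $M=O(\eta^{-2}\log n)$.

The rounding allows us to use the same data in every iteration. It keeps the iterates in the set $\mathcal W$ of normalized, nonzero, $k$-sparse integer vectors with entries bounded by $n^3$, and $|\mathcal W|\le p^k(2n^3+1)^k\le p^{5k}$. For $x\neq0$ and a unit vector $y$ we have $\|x/\|x\|-y\|\le2\|x-y\|$. Hence the rounding error satisfies
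\begin{equation}\label{round}
\|w_{m+1}-y_m\|\le\sqrt k/n^3\le r_m/n\le\eta^2r_m/2,\qquad m<M.
\end{equation}

\subsection{The drift and the fluctuation of the score}

Fix a $k$-sparse unit vector $w$ and a width $0<b\le1/n$. Let $q_l:=P(w^TZ\in I_l)$, and let $\omega_l$ be the probability that a Poisson variable with mean $nq_l$ is at least $2$, divided by $(nq_l)^2$. We set $\omega_l:=1/2$ if $q_l=0$. Since $nq_l\lesssim nb\le1$, we have $\omega_l\asymp1$. Let $E_l$ be the event that individuals $1$ and $2$ both fall in $I_l$, and put
\[
\Omega:=\sum_l\omega_l1_{E_l},\qquad \psi(w,b):=b^{-1}E[\Omega\,s_{12}(Z_1-Z_2)].
\]
Finally, let $\mathcal V(w)$ be the set of unit vectors $v$ with $v^Tw=0$ and $|\supp v\cup\supp w|\le2k$.

The first lemma shows that the drift $\psi$ in the direction of $\theta_0$ is as large, up to a constant, as in any direction of $\mathcal V(w)$.

\begin{lem}\label{drift}
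Suppose that Assumption \ref{reg} holds and that $\alpha:=\theta_0^Tw\ge0$. Put $h:=\theta_0-\alpha w$, and suppose that $t:=\|h\|>0$. There are constants $c_1,K_1>0$, depending only on $K$, such that
\begin{align}
|v^T\psi(w,b)|&\le K_1\frac{t}{\sigma+b+t}+K_1\sqrt b,\qquad v\in\mathcal V(w),\label{up}\\
t^{-1}h^T\psi(w,b)&\ge c_1\frac{t}{\sigma+b+t}-K_1\sqrt b.\label{low}
\end{align}
\end{lem}

\begin{proof}
Let $v\in\mathcal V(w)$. Put $v_1:=h/t$, and choose a $3k$-sparse $v_2$ such that $w,v_1,v_2$ are orthonormal and $v$ lies in the span of $v_1,v_2$. For $i=1,2$, write
\[
u_i:=w^TZ_i,\qquad Y_i:=(v_1^TZ_i,v_2^TZ_i),\qquad \xi_i:=\alpha u_i+\sigma\varepsilon_i.
\]
Then $V_i=\xi_i+tY_i^1$, and $v^TZ_i$ is a linear function of $Y_i$ of norm one. Put $\Delta:=Y_1^1-Y_2^1$ and $\tau:=\sigma+\alpha b$. Since $\alpha+t\ge1$ and $b\le1$, we have $\tau+t\asymp\sigma+b+t$.

\emph{Step 1: domination.} Let $Q_l$ be the law under which the variables $u_i,Y_i,C_i,\varepsilon_i$, $i=1,2$, are all independent, $u_i$ is uniform on $I_l$, $Y_i$ has density proportional to $e^{-\|y\|/K}$, $C_i$ has law $\nu$, and $\varepsilon_i$ has its true law. By Assumption \ref{reg}$(ii)$, the true joint law restricted to $E_l$ is at most a constant times $b^2e^{-2|l|b/K}Q_l$. Summing over $l$, we find for every nonnegative function $F$ of these variables that
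\begin{equation}\label{dom}
E[\Omega F]\lesssim b\,\sup_lE_{Q_l}F.
\end{equation}
Under $Q_l$, the variable $Y_i^1$ has a bounded density. If $\tau>0$, then $\xi_i$ has a density bounded by $\min\{1/(\alpha b),K/\sigma\}\le 2K/\tau$.

\emph{Step 2: exchange.} Put $C_*:=C_1\wedge C_2$ and
\[
A(z_1,z_2):=\sign\{\varphi(z_1)\wedge C_*-\varphi(z_2)\wedge C_*\}.
\]
This function is antisymmetric, nondecreasing in $z_1$ and nonincreasing in $z_2$. Assumption \ref{reg}$(ii)$ gives $P(T=C)=0$, so $s:=s_{12}$ equals $A(\xi_1+tY_1^1,\xi_2+tY_2^1)$ almost surely. Exchanging $(u_1,\varepsilon_1)$ with $(u_2,\varepsilon_2)$ turns it into
\[
s^*:=A(\xi_2+tY_1^1,\ \xi_1+tY_2^1).
\]
We show that this exchange has little effect on the expectation. Let $\bar f$ be obtained from $f$ by averaging its first argument over each cell. Then $\bar f$ obeys the envelope in $(ii)$ up to a constant factor, and $(iii)$ gives
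\[
\int|f-\bar f|\le b^{-1}\int_{-b}^bK|a|\,da=Kb.
\]
By the Cauchy--Schwarz inequality, $\int(1+\|y\|)|f-\bar f|\lesssim\sqrt b$. The integral of $(1+\|y\|)(f+\bar f)$ over one cell is $\lesssim b$. So, if $|F|\le(1+\|Y_1\|)(1+\|Y_2\|)$, replacing $f$ by $\bar f$ for one individual and then for the other changes $E[\Omega F]$ by at most a constant times $b^{3/2}$.

When both individuals have density $\bar f$, the exchange preserves the law on each $E_l$. It also leaves $\Omega$ and $v^T(Z_1-Z_2)$ unchanged. Applying the last bound to $F=s\,v^T(Z_1-Z_2)$ and to $F=s^*v^T(Z_1-Z_2)$, we obtain
\begin{equation}\label{sym}
\Big|v^T\psi(w,b)-\frac1{2b}E[\Omega(s+s^*)v^T(Z_1-Z_2)]\Big|\lesssim\sqrt b.
\end{equation}
By antisymmetry,
\begin{equation}\label{diff}
s+s^*=A(\xi_1+tY_1^1,\xi_2+tY_2^1)-A(\xi_1+tY_2^1,\xi_2+tY_1^1).
\end{equation}
The monotonicity of $A$ now shows that $(s+s^*)\Delta\ge0$ at every sample point.

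\emph{Step 3: proof of (\ref{up}).} Change the two arguments in (\ref{diff}) one at a time. As a function of $\xi_1$, the first increment is the difference of two translates of a monotone function with values in $[-1,1]$. Its modulus therefore has Lebesgue integral at most $2t|\Delta|$. The same holds for the second increment as a function of $\xi_2$. Thus
\[
E_{Q_l}\big[|s+s^*|\ \big|\ Y_1,Y_2\big]\lesssim\min\Big\{1,\frac{t|\Delta|}\tau\Big\}\lesssim(1+|\Delta|)\frac t{\tau+t}.
\]
Now (\ref{up}) follows from (\ref{dom}) and (\ref{sym}).

\emph{Step 4: proof of (\ref{low}).} Call individual $i$ good if $D_i=1$, $|\varepsilon_i|\le K$ and $|u_i|\le L$. We choose $L=L(K)$ so large that this has probability at least $1/(2K)$. Let $a\in(0,1)$ and $\delta:=at$. Classify a good individual by the pair $(\lfloor u_i/b\rfloor,\lfloor\xi_i/\delta\rfloor)$. The number of possible classes is at most
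\[
\Big(\frac{2L}b+2\Big)\Big(\frac{\alpha b+2K\sigma}\delta+2\Big)\lesssim\frac{\tau+\delta}{b\delta}.
\]
Let $B$ be the event that both individuals are good and belong to the same class. By the Cauchy--Schwarz inequality and by (\ref{dom}), respectively,
\[
P(B)\gtrsim\frac{b\delta}{\tau+\delta},\qquad P(B,\ |\Delta|\le a)\lesssim a\,\frac{b\delta}{\tau+\delta}.
\]
The constants do not depend on $a$. Fixing $a=a(K)$ small enough, we get $P(B,\ |\Delta|>a)\gtrsim bt/(\tau+t)$.

On this event $|\xi_1-\xi_2|<t|\Delta|$ and both failures are observed. Hence $s=\sign\Delta$ and $s^*\in\{0,\sign\Delta\}$, so that $(s+s^*)\Delta\ge a$. Since $(s+s^*)\Delta\ge0$ elsewhere, (\ref{sym}) with $v=v_1$ yields (\ref{low}).
\end{proof}

Next we bound the fluctuation. It matters here that a cell contributes only one pair, because a data-dependent $k$-sparse vector can tie about $k$ individuals and thereby create about $k^2$ close pairs. Put
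\[
\zeta_m:=\sqrt{\frac d{n^2b_m}}=\max\Big\{\sqrt{\frac dn},\ \frac d{\eta n^2r_m}\Big\}.
\]

\begin{lem}\label{fluct}
Suppose that Assumption \ref{reg} holds. There is a constant $K_2$, depending only on $K$, such that with probability at least $1-p^{-k}$,
\[
|v^T\{\Psi(w,b_m)-\psi(w,b_m)\}|\le K_2(\zeta_m+\zeta_m^2)
\]
for all $m<M$, $w\in\mathcal W$ and $v\in\mathcal V(w)$.
\end{lem}

\begin{proof}
Fix $w$, $v$ and $b=b_m$, and let the sample size first be a Poisson variable $N$ with mean $n$. The contents of different cells are then independent. Let $F_l$ be the contribution of $I_l$ to $n^2b\,v^T\Psi(w,b)$. By the definition of $\omega_l$, we have $\sum_lEF_l=n^2b\,v^T\psi(w,b)$. The bound (\ref{dom}) holds for any orthonormal sparse triple beginning with $w$, and it gives
\[
\sum_lE|F_l|^q=n^2E\big[\Omega|v^T(Z_1-Z_2)|^q\big]\le n^2b\,q!\,L^q,\qquad q=1,2,\dots,
\]
with $L=L(K)$. We use Bernstein's inequality (Boucheron et al.\ (2013), Theorem 2.10): if independent variables satisfy $\sum_lE|F_l|^q\le q!\,aL^{q-2}/2$ for all $q\ge2$, then $|\sum_l(F_l-EF_l)|$ exceeds $\sqrt{2ax}+Lx$ with probability at most $2e^{-x}$. It extends to our countable sum, which converges in $L^1$. Taking $x=12d$, we get
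\[
|v^T(\Psi-\psi)|\lesssim\zeta_m+\zeta_m^2
\]
outside an event of probability $2p^{-12k}$. As $P(N=n)\ge1/(e\sqrt n)$, the exceptional probability for a sample of size exactly $n$ is at most $2e\sqrt n\,p^{-12k}\le p^{-11k}$.

For each $w$ and each set $J\supset\supp w$ of size $2k$, take a $1/2$-net of the unit sphere of $\{v:\supp v\subset J,\ v^Tw=0\}$ with at most $5^{2k}$ points. The supremum of a linear form over the sphere is at most twice its largest modulus on the net. The total number of choices of $m,w,J,v$ is at most $Mp^{5k}p^{2k}5^{2k}\le p^{10k}$. A union bound completes the proof.
\end{proof}

\subsection{The $l_2$ rate of the matched-pair estimator}

We can now prove the main result.

\begin{thm}\label{main}
For every $K$ there is $\eta_0>0$ with the following property. Suppose that Assumption \ref{reg} and (\ref{tuning}) hold with $\eta\le\eta_0$. Then, for every $\sigma\ge0$ and every strictly increasing $\varphi$,
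\[
P\big(\|\hat\theta_n-\theta_0\|\le11\eta^{-3}\rho(k\log p)\big)\ge1-p^{-k}-S/p.
\]
In particular, for $\eta=\eta_0$ and $k=\lceil17S/\eta_0^4\rceil$, the requirement on the sample size is $n\gtrsim S\log p$ and the error is $\lesssim\rho(S\log p)$.
\end{thm}

\begin{proof}
We work on the event of Lemma \ref{fluct} and suppose that $j_0\notin T_0$. This has the stated probability, and $\|w_0-\theta_0\|=\sqrt2=r_0$. Write $\rho=\rho(d)$, and let $m_*$ be the first index with $r_{m_*}<\rho/\eta^2$. Clearly $m_*\le M$. We show by induction that
\begin{equation}\label{ind}
\|w_m-\theta_0\|\le r_m,\qquad m\le m_*.
\end{equation}
Assume (\ref{ind}) for some $m<m_*$, and drop the index $m$.

\emph{Step 1: the fluctuation is small.} From $r\ge\rho/\eta^2$ and $n\ge d/\eta^2$ we get $\zeta\le\eta$ and $\sigma\zeta\le\eta r$. The definition of $b$ gives $b\zeta=\sqrt{bd}/n\le\eta r$. Also $\sqrt b\le\zeta$, because $b\le1/n$. Hence
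\begin{equation}\label{snr}
\sqrt b\le\zeta\le3\eta\mu,\qquad \mu:=\frac r{\sigma+b+r}.
\end{equation}

\emph{Step 2: the move.} We claim that
\begin{equation}\label{move}
\|x-\theta_0\|^2\le(1-3\eta^2)r^2.
\end{equation}
If $\|w-\theta_0\|\le r/2$, then $\|x-\theta_0\|\le3r/4$, which suffices. Suppose that $\|w-\theta_0\|>r/2$, and use the notation of Lemma \ref{drift}. Since $r\le\sqrt2$, we have $\alpha\ge0$ and $r/3\le t\le r$. So $t/(\sigma+b+t)$ lies between $\mu/3$ and $\mu$.

The vector $h/t$ belongs to $\mathcal V(w)$. For $\eta_0$ small, Lemmas \ref{drift} and \ref{fluct} together with (\ref{snr}) give
\[
h^T\Psi^\perp=h^T\Psi\ge c_1\mu t/6.
\]
In particular $\Psi^\perp\ne0$. Because $J\supset\supp w$, we then have $g\in\mathcal V(w)$, and the same lemmas give
\[
\|\Psi^\perp_J\|=g^T\Psi\le2K_1\mu.
\]
Outside $J$, the vector $h$ has at most $S$ nonzero components, and each component of $\Psi^\perp$ has modulus at most $\|\Psi_J^\perp\|/\sqrt k$. Therefore
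\[
\theta_0^Tg=h^Tg\ge t\Big(\frac{c_1}{12K_1}-\sqrt{\frac Sk}\Big)\ge2\eta r,
\]
provided that $7\eta_0\le c_1/(12K_1)$. As $\|x-\theta_0\|^2=\|w-\theta_0\|^2-2\eta r\,\theta_0^Tg+\eta^2r^2$, this proves (\ref{move}).

\emph{Step 3: thresholding.} Since $g^Tw=0$, we have $\|x\|\ge1$. Thus $z:=x/\|x\|$ is the projection of $x$ on the unit ball, and $\delta:=\|z-\theta_0\|\le\|x-\theta_0\|$. Let $B$ be the set of indices in $T_0$ which $H_k$ discards. At least $k-S$ retained indices lie outside $T_0$, and the squares of the corresponding components of $z$ sum to at most $\delta^2$. With $a:=\sqrt{S/(k-S)}\le\eta^2/4$, it follows that $\|z_B\|\le a\delta$ and $\|(\theta_0)_B\|\le2\delta$. Consequently
\[
\theta_0^TH_k(z)\ge1-\frac{\delta^2}2-2a\delta^2\ge1-\frac{(1-2\eta^2)r^2}2>0.
\]
Dividing by $\|H_k(z)\|\le1$ does not decrease the left side. Hence $\|y-\theta_0\|^2\le(1-2\eta^2)r^2$ and $\|y-\theta_0\|\le(1-\eta^2)r$. Together with (\ref{round}), this gives (\ref{ind}) for $m+1$.

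\emph{Step 4: the remaining iterations.} For $m\ge m_*$ the score may be uninformative, but the steps are short. Since $H_k(x_m)$ is a nearest $k$-sparse vector to $x_m$, we have $\|H_k(x_m)-w_m\|\le2\eta r_m$. So $\|y_m-w_m\|\le4\eta r_m$ and $\|w_{m+1}-w_m\|\le5\eta r_m$. Summing the geometric series, we conclude that
\[
\|\hat\theta_n-\theta_0\|\le r_{m_*}(1+10/\eta)\le11\eta^{-3}\rho.\qedhere
\]
\end{proof}

The term $S/p$, which is at most $1/\log p$, comes from the random start. It can be removed in polynomial time by running all $p$ starts, and returning the output which is the centre of the smallest ball containing more than half of the outputs. On the event of Lemma \ref{fluct} more than half of the outputs obey the bound of the theorem, so the returned one obeys three times that bound.

\subsection{The variable selection consistency of the matched-pair estimator}

Let $\theta_{\min}:=\min_{j\in T_0}|\theta_0^j|$. We consider the thresholded set $\hat T_n(\gamma):=\{j:|\hat\theta_n^j|>\gamma\}$ and, when $S$ is known, the set $\hat T_n$ of the $S$ largest components of $\hat\theta_n$ in modulus.

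\begin{cor}\label{select}
Suppose that the conditions of Theorem \ref{main} hold with $\eta=\eta_0$ and $k=\lceil17S/\eta_0^4\rceil$. With probability at least $1-p^{-k}-S/p$,
\[
|\hat T_n\triangle T_0|\lesssim\frac{\rho(S\log p)^2}{\theta_{\min}^2},\qquad
|\hat T_n(\gamma)\triangle T_0|\lesssim\frac{\rho(S\log p)^2}{\gamma^2}\quad\text{for all }0<\gamma\le\frac{\theta_{\min}}2.
\]
\end{cor}

\begin{proof}
An index misclassified by $\hat T_n(\gamma)$ contributes at least $\gamma^2$ to $\|\hat\theta_n-\theta_0\|^2$. For $\hat T_n$, match each omitted index with a wrongly included one. Each such pair contributes at least $\theta_{\min}^2/2$. Now apply Theorem \ref{main}.
\end{proof}

Let $n\to\infty$ with $K$ fixed. Selection is then exact with probability tending to one if $\theta_{\min}\gg\rho(S\log p)$. The number of errors is $o_p(S)$ under the weaker condition
\begin{equation}\label{betamin}
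\theta_{\min}\gg\sigma\sqrt{\frac{\log p}n}+\frac{\sqrt{\sigma\log p}}n+\frac{\sqrt S\log p}{n^2}.
\end{equation}

Consider, for example, Cox's model with nonzero coefficients bounded away from zero, as in Fujimori (2017). Then $\theta_{\min}/\sigma$ is bounded away from zero, and $P(\hat T_n=T_0)\to1$ whenever
\[
S\log p=o(n),\qquad \|\beta_0\|=o\Big(\frac{n^2}{S\log p}\Big).
\]
Thus $S$ may be nearly linear in $n$, although the compatibility factor then tends to zero.

\section{The lower bound for the proportional hazards model}

In this section $Z$ is standard Gaussian, there is no censoring, $\varepsilon=G$, and $\sigma$ is known. Assumption \ref{reg} then holds with an absolute constant. We call $\varphi$ regular if it is a piecewise smooth bijection from $\mathbb R$ to $(0,\infty)$ with positive derivative. For $\sigma>0$ and regular $\varphi$, the data follow Cox's model with $\Lambda_0=\exp(\varphi^{-1}/\sigma)$, by (\ref{cox}). We suppose that
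\begin{equation}\label{lowcond}
p\ge256,\qquad 2\le S\le\sqrt p,\qquad n\ge S\log p.
\end{equation}

Choose $S-1$ disjoint blocks in $\{2,\dots,p\}$, each of size $Q:=\lfloor(p-1)/(S-1)\rfloor\ge\sqrt p$. Let $U_j$ be uniform on the $j$-th block, independently for different $j$. For $0<\delta\le1/2$, take as the true parameter
\[
\theta_U:=\sqrt{1-\delta^2}\,e_1+\delta v_U,\qquad v_U:=(S-1)^{-1/2}\sum_je_{U_j}.
\]
Let $R$ be the ranking of $V_1,\dots,V_n$, let $\mathbf Z:=(Z_1,\dots,Z_n)$, and let $\mathcal I$ be the mutual information between $U$ and $(\mathbf Z,R)$.

\begin{lem}\label{info}
If $\delta\le\sigma$, then $\mathcal I\lesssim\min\{n\delta^2/\sigma^2,\ n^2\delta^2/\sigma\}$. If $\delta\ge\sigma$, then $\mathcal I\lesssim n^2\delta$.
\end{lem}

\begin{proof}
Suppose that $\delta\le\sigma$. Since $U$ and $\mathbf Z$ are independent, $\mathcal I$ is at most the expected Kullback--Leibler divergence of the law of $R$ given $\mathbf Z$ under $\theta_U$ from that under $\sqrt{1-\delta^2}\,e_1$. Fix $U$ and put $a_i:=\delta v_U^TZ_i/\sigma$. The divergence of the law of $G+a_i$ from that of $G$ is $e^{a_i}-1-a_i$, whose mean is $e^{\delta^2/(2\sigma^2)}-1\le\delta^2/\sigma^2$. As $R$ is a function of $V_1,\dots,V_n$, we get $\mathcal I\le n\delta^2/\sigma^2$.

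For the second bound we use the law of the ranks (Kalbfleisch and Prentice (1973)). The $m$-th failure is drawn from the survivors with probabilities $\pi_m(i)$ proportional to $\exp(-\theta_U^TZ_i/\sigma)$. By Jensen's inequality, the divergence of this draw is
\[
\log\sum_i\pi_m(i)e^{a_i}-\sum_i\pi_m(i)a_i\le\sum_{i\ne j}\pi_m(i)\pi_m(j)\{\cosh(a_i-a_j)-1\}.
\]
Moreover,
\[
\pi_m(i)\pi_m(j)\le e^{-|\theta_U^T(Z_i-Z_j)|/\sigma}\{\pi_m(i)+\pi_m(j)\},
\]
and $E[\sum_m\pi_m(i)\mid\mathbf Z]=1$ because each individual fails once. The chain rule gives
\[
\mathcal I\le2n^2E\big[e^{-|\theta_U^T(Z_1-Z_2)|/\sigma}\{\cosh(a_1-a_2)-1\}\big].
\]
The variable $Z_1^1-Z_2^1$ has a bounded density and is independent of $a_1-a_2$. Integrating it out bounds the exponential factor by a constant times $\sigma$. The other factor has mean $e^{\delta^2/\sigma^2}-1\le2\delta^2/\sigma^2$. Hence $\mathcal I\lesssim n^2\delta^2/\sigma$.

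Now suppose that $\delta\ge\sigma$. Let $B_{ij}$ indicate that $V_i-V_j$ and $\Delta_{ij}:=Z_i^1-Z_j^1$ have opposite signs. Given $\mathbf Z$, these indicators determine $R$. So $\mathcal I$ is at most the sum of their conditional entropies given $\Delta_{ij}$. The event $B_{ij}=1$ requires
\[
|\Delta_{ij}|\le2\delta\{|v_U^T(Z_i-Z_j)|+|G_i-G_j|\}.
\]
The term in braces is independent of $\Delta_{ij}$ and has an exponential tail. Thus $P(B_{ij}=1\mid\Delta_{ij})\lesssim e^{-c|\Delta_{ij}|/\delta}$ for an absolute $c>0$. A Bernoulli variable with mean $q$ has entropy at most $2\sqrt q$. Each conditional entropy is therefore $\lesssim\delta$, and $\mathcal I\lesssim n^2\delta$.
\end{proof}

We say that an estimate $\hat U$ fails if $\hat U_j\ne U_j$ in at least a quarter of the blocks. A rank rule is a possibly randomized estimate based on $(\mathbf Z,R)$. The next lemma shows that, in the worst case over $\varphi$, the survival times are no more useful than their ranks. The use of Ramsey's theorem for such a reduction follows Moran et al.\ (1985).

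\begin{lem}\label{ramsey}
Suppose that every rank rule fails with probability at least $1/3$. Then, for every estimate $\hat U$ based on $(\mathbf Z,T_1,\dots,T_n)$, there is a regular $\varphi$ under which $\hat U$ fails with probability at least $1/4$.
\end{lem}

\begin{proof}
Let $\epsilon:=1/40$. The $V_i$ have continuous laws and are almost surely distinct. So there are disjoint compact intervals $B_1<\dots<B_N$ such that, with probability at least $1-\epsilon$, the $V_i$ lie in $n$ different intervals.

For a set $A$ of $n$ positive integers, define a rank rule $\hat U_A$ as follows. Give the individual of rank $m$ a time equal to the $m$-th smallest element of $A$ plus an independent uniform variable on $[0,1/2]$, and apply $\hat U$. For each $n$-element set $F\subset\{1,\dots,N\}$, let $\chi_F(A)$ be the probability that $\hat U_A$ fails and that the $V_i$ occupy exactly the intervals indexed by $F$.

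Colour $A$ by the vector $(\chi_F(A))_F$, rounded down to multiples of $\epsilon/\binom Nn$. Ramsey's theorem states that any finite colouring of the $n$-element sets of positive integers is constant on the $n$-element subsets of some infinite set. Choose $a_1<\dots<a_N$ in such a set, and put $A_0:=\{a_1,\dots,a_n\}$.

Let $W_1,\dots,W_N$ be independent and uniform on $[0,1/2]$. Define a random $\varphi$ which is linear on each $B_j$, where it increases from $a_j+W_j$ to $a_j+W_j+\epsilon/(2n)$. Interpolate linearly between the intervals and add exponential tails, so that $\varphi$ is regular. Suppose that the $V_i$ occupy the intervals indexed by $F$. Given $(U,\mathbf Z,V_1,\dots,V_n)$, the law of the times is then within total variation distance $\epsilon$ of the law of the artificial times built from $\{a_j:j\in F\}$. Averaged over $\varphi$, the failure probability of $\hat U$ is therefore at least
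\[
\sum_F\chi_F(\{a_j:j\in F\})-\epsilon\ \ge\ \sum_F\chi_F(A_0)-2\epsilon\ \ge\ \frac13-3\epsilon\ >\ \frac14.
\]
Some realization of $\varphi$ has the required property.
\end{proof}

The two lemmas show that neither the rate (\ref{rate}) nor the order of the threshold (\ref{betamin}) can be improved.

\begin{thm}\label{lower}
Suppose that (\ref{lowcond}) holds. Let $\sigma\ge0$ and $\bar\rho:=\min\{1,\rho(S\log p)\}$. There is an absolute constant $c>0$ for which the following statements hold.
\begin{description}
\item[$(i)$] For every estimator $\tilde\theta$ there are a regular $\varphi$ and an $S$-sparse unit vector $\theta_0$ such that
\[
P(\|\tilde\theta-\theta_0\|\ge c\bar\rho)\ge1/4.
\]
\item[$(ii)$] For every estimator $\tilde T$ of the support there are a regular $\varphi$ and a unit vector $\theta_0$, with $|T_0|=S$ and $\theta_{\min}\ge c\bar\rho/\sqrt S$, such that
\[
P(|\tilde T\triangle T_0|\ge S/8)\ge1/4.
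\]
\end{description}
\end{thm}

\begin{proof}
In this proof put $d:=S\log p$, so that $(S-1)\log Q\ge d/4$. For a small absolute constant $a\in(0,1/2]$, take
\[
\delta:=\begin{cases}
a\min\{1,\sigma\sqrt{d/n}\},&\sigma\ge1/n,\\
a\sqrt{\sigma d}/n,&a^2d/n^2\le\sigma<1/n,\\
a^2d/n^2,&\sigma<a^2d/n^2.
\end{cases}
\]
Since $d\le n$, we have $\delta\ge a^2\bar\rho/3$ in each case. We have $\delta\le\sigma$ in the first two cases and $\delta\ge\sigma$ in the third. Lemma \ref{info} gives $\mathcal I\lesssim a^2d$, and we fix $a$ so that $\mathcal I\le(S-1)(\log Q)/4$.

The $U_j$ are independent. Fano's inequality, applied in each block, shows that every rank rule satisfies
\[
\mathcal I\ge\sum_j\{P(\hat U_j=U_j)\log Q-\log2\}.
\]
As $Q\ge16$, the expected proportion of wrong blocks is at least $1/2$. The rule therefore fails with probability at least $1/3$, and Lemma \ref{ramsey} applies.

For $(i)$, let $\hat U_j$ be the position of the largest component of $\tilde\theta$ in the $j$-th block. A wrong block contributes at least $\delta^2/\{2(S-1)\}$ to $\|\tilde\theta-\theta_U\|^2$. Failure thus implies $\|\tilde\theta-\theta_U\|^2\ge\delta^2/8$.

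For $(ii)$, let $\hat U_j$ be the element of $\tilde T$ in the $j$-th block if there is exactly one, and let it be arbitrary otherwise. Every wrong block contains a selection error, so failure implies $|\tilde T\triangle T_0|\ge(S-1)/4\ge S/8$. All nonzero components of $\theta_U$ are at least $\delta/\sqrt S$.

In both cases Lemma \ref{ramsey} provides a regular $\varphi$ for which failure has probability at least $1/4$ on average over $U$, and hence for some value of $U$.
\end{proof}

\section*{References}
\begin{description}
\small
\item Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10.
\item Antoniadis, A., Fryzlewicz, P. and Letu\'e, F. (2010). The Dantzig selector in Cox's proportional hazards model. \emph{Scand. J. Stat.} 37.
\item Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. \emph{COLT}.
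\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Ann. Statist.} 39.
\item Cox, D.R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} 34.
\item Dai, R., Song, H., Barber, R.F. and Raskutti, G. (2022). Convergence guarantee for the sparse monotone single index model. \emph{Electron. J. Stat.} 16.
\item Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. \emph{J. Econometrics} 214.
\item Fang, E.X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{J. R. Stat. Soc. B} 79.
\item Fresen, D. (2013). A multivariate Gnedenko law of large numbers. \emph{Ann. Probab.} 41.
\item Fujimori, K. (2017). Cox's proportional hazards model with a high-dimensional and sparse regression parameter. arXiv:1710.10416.
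\item Gehan, E.A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. \emph{Biometrika} 52.
\item Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. \emph{Math. Program.} 13.
\item Han, A.K. (1987). Non-parametric analysis of a generalized regression model. \emph{J. Econometrics} 35.
\item Han, F., Ji, H., Ji, Z. and Wang, H. (2017). A provable smoothing approach for high dimensional generalized regression with applications in genomics. \emph{Electron. J. Stat.} 11.
\item Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.
\item Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. \emph{Ann. Statist.} 41.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NIPS}.
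\item Kalbfleisch, J.D. and Prentice, R.L. (1973). Marginal likelihoods based on Cox's regression and life model. \emph{Biometrika} 60.
\item Khan, S. and Tamer, E. (2007). Partial rank estimation of duration models with general forms of censoring. \emph{J. Econometrics} 136.
\item Matsumoto, N. and Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.
\item Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32.
\item Nishiyama, Y. (2026). Oracle high-dimensional $M$-estimation via orthogonal projection and scale-adaptive reparameterization. arXiv:2609.19558.
\item Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory} 62.
\item Sherman, R.P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} 61.
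\item Xu, Y., Balakrishnan, S., Singh, A. and Dubrawski, A. (2020). Regression with comparisons: escaping the curse of dimensionality with ordinal information. \emph{J. Mach. Learn. Res.} 21.
\item Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Econom. Lett.} 57.
\item Yu, Y., Bradic, J. and Samworth, R.J. (2021). Confidence intervals for high-dimensional Cox models. \emph{Statist. Sinica} 31.
\item Zhang, C. (2018). Efficient active learning of sparse halfspaces. \emph{COLT}.
\end{description}
\end{document}
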